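# Polynomial Regression Can Select the Wrong Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions often rank applicants by a regression score and admit the top of the list. In a model with independent uniform attributes, Cohen-Addad, Gavva, Karthik C. S., Mathieu and Namrata showed that the recall of linear regression can fall to 50%, and they proposed polynomial regression with a degree chosen for each group. In this article, we show that raising the degree can be far worse than admitting at random.

Suppose that the success probability is an increasing function of the average grade, so that linear regression is perfect. With unlimited training data and a number of attributes tending to infinity, the worst-case recall of least-squares regression on all polynomials of degree $k$ is $e^{-(\kappa+o(1))k}$. Here $\kappa=1-\sin D=0.3263\ldots$, where $\cos D=D$. In the same setting, the recall can be prescribed at all degrees of a sequence in $[k,2k]$ with gaps of order $\sqrt k$, with an accuracy that we determine up to a constant factor. Exponentially small recall also occurs when the success probability is a symmetric norm. For regression without interaction terms we prove a weaker failure: when success depends on one attribute, the recall at high degree can be below 30%.

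## 1 Introduction

A selection process that admits half of the applicants can always find half of the best ones by tossing a coin. Linear regression never does worse, provided that the attributes are independent and that improving an attribute never hurts an applicant. Its weights are then nonnegative, so the admitted half and the best half are positively correlated by Harris's inequality [1].

Polynomial regression looks like a safe improvement. It contains linear regression as a special case, and with unlimited data its squared error can only decrease with the degree. Applicants, however, are affected by their rank, and the squared error does not control the rank. How badly can a better fit rank them?

### 1.1 State-of-the-Art

In the 80s, Brillinger [2] and Li and Duan [3] studied outcomes that depend on a linear score through an unknown function, called the *link*. They showed that, for Gaussian and related designs, linear regression recovers the score up to a scalar. Later, Kalai, Klivans, Mansour and Servedio [4] proved guarantees for thresholded polynomial regression. These concern the misclassification of labels, rather than agreement with the optimal ranking.

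The closest work to ours is that of Cohen-Addad et al. [5]. Their applicants are uniform points of $[0,1]^d$, and the success probability is proportional to the $\ell_p$-norm. They proved that the recall of linear regression tends to a limit which can be written as

$$1-\frac1\pi\arcsin\frac{p-1}{p+2}. \tag{1}$$

This decreases from $1$ to $1/2$ as $p$ grows. On the basis of experiments, they recommended polynomial regression without interaction terms, with a degree adapted to each group. They related the best degree to the geometry of the group.

Performance curves are known to be flexible in other settings. Greenbaum, Pták and Strakoš [6] realized every nonincreasing convergence curve for GMRES. Chen, Min, Belkin and Karbasi [7] prescribed the ascents and descents of the risk of overparameterized linear regression by choosing the distribution of each new feature. Their effect comes from the finite sample. In our examples the sample is infinite, and both the attribute distribution and the optimal ranking are fixed.

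Our tools are classical. Applying Gauss quadrature to polynomials with double zeros at the nodes is the idea behind the Chebyshev–Markov–Stieltjes inequalities [8, 9]. Gauss–Hermite quadrature has been used to build hard learning instances in [10]. Counting the sign changes forced by orthogonality goes back to Sturm and Hurwitz (see [11], and [12] for the measure of sign sets of trigonometric polynomials). We know of no earlier determination of the worst-case recall of polynomial regression over increasing links.

### 1.2 Our Results

We keep the applicants of [5], but let the success probability be any increasing function of the norm. This changes neither the optimal ranking nor formula (1). Throughout, the training data is unlimited. Except in the last result, the regression includes interaction terms and our examples have many attributes.

First, we determine the exponential rate at which the worst-case recall decays with the degree $k$ for the $\ell_1$-norm, which is the most favorable case of [5]. The worst-case recall is $(0.7215\ldots+o(1))^k$. For each fixed integer $p$, the worst-case recall for the $\ell_p$-norm is $e^{-\Theta(k)}$.

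Next, again for the $\ell_1$-norm, we study the recall as a function of the degree. It can swing from nearly $1$ to nearly $0$ and back, in any pattern, along degrees in $[k,2k]$ spaced by a large multiple of $\sqrt k$. We prove that this spacing is necessary.

Then, we construct symmetric norms for which linear regression has recall tending to $1$ while degree $k$ has exponentially small recall. They are built from the average grade and the maximum grade.

Finally, we show that regression without interaction terms can have recall as low as $1-1/\sqrt2+o(1)$ at high degree, when success depends on a single attribute.

### 1.3 Outline of the Article

Section 2 presents the model and the main theorem. We then turn to the choice of the degree (Section 3), to symmetric norms (Section 4), and to regression without interaction terms (Section 5). The proofs are in the Appendix.

## 2 Our Message: The Link Matters Too!

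We begin with some notation. For a random variable $S$ without atoms, let $\mathrm{Top}(S)$ be the event that $S$ exceeds its median. The *agreement* of two such variables is

$$\mathrm{Agr}(S,T):=2\Pr[\mathrm{Top}(S)\cap\mathrm{Top}(T)].$$

It is also the probability that the two events both hold or both fail. We write $Z$ for a standard Gaussian variable, $\gamma$ for its law, $\varphi$ for its density, and $\Psi(t):=\Pr[Z>t]$.

**Our Message.** The geometry of a group says in which order its applicants should be ranked. The link says how quickly their chances grow along that order. In the model below, the ranking produced by linear regression does not depend on the link. Polynomial regression can instead be governed by a few exceptional applicants, and in fitting them it can reverse the order of almost everyone else.

**Setting.** An applicant is a uniformly random $x\in[0,1]^d$ and succeeds with probability $F(x)$. We assume that $F(x)$ has no atoms. *Degree-$k$ regression* returns the polynomial $Q$ of total degree at most $k$ that minimizes $\mathbb E(F-Q)^2$. This is the large-sample limit of least squares, whether it is trained on probabilities or on success bits. Half of the applicants are admitted. As in the proof of (1), recall is measured against the optimal ranking:

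$$\mathrm{Rec}_k(F):=\mathrm{Agr}(F,Q).$$

In all our statements $Q$ is nonconstant, so ties have probability zero.

A *link* is a strictly increasing function $f:\mathbb R\to[0,1]$. For an integer $p\ge1$, let $Z_{p,d}$ be $\|x\|_p^p$, normalized to have mean $0$ and variance $1$. Define

$$R_{k,p}(f):=\lim_{d\to\infty}\mathrm{Rec}_k\big(f(Z_{p,d})\big),\qquad R_k(f):=R_{k,1}(f).$$

The limit exists by Lemma 5. By symmetry, linear regression ranks by $\|x\|_1$ for every link. In particular, $R_1(f)=1$.

**Theorem 1.**

(a) *Let $D$ be the real solution of $\cos D=D$, and let $\kappa:=1-\sin D$. As $k\to\infty$,*

$$\inf_{\text{links }f}R_k(f)=e^{-(\kappa+o(1))k}.$$

(b) *There is an absolute constant $C$ such that, for every integer $p\geq 1$ and all $k\ge k_0(p)$,*

$$C^{-k}\le\inf_{\text{links }f}R_{k,p}(f)\le \exp\left(-\frac{\pi^2k}{32p^2}\right).$$

The constant in (a) comes from the nodes of Gauss quadrature. A link can make the fit decrease on an interval containing almost half of the nodes. Conversely, the odd part of the fit has the correct sign on about half of the nodes, or more. The nodes follow a semicircle law at scale $\sqrt k$, whereas the applicants follow a Gaussian law at scale $1$. So the middle half of the nodes spans all but an $e^{-(\kappa+o(1))k}$ fraction of the applicants.

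The links in this construction are nearly flat on typical applicants and steep on exceptional ones. The theorem concerns who is admitted, and does not assert a large loss in the expected number of successes.

## 3 On Reading Geometry from the Degree

Suppose that we plot the recall against the degree for several groups, as in [5, Figure 5], and that the curves peak at different places. One might conclude that the groups should be ranked by different criteria. The next theorem shows how much such curves can differ in our setting, among groups that should all be ranked by the average grade.

**Theorem 2.** *Fix $c>0$ and let $\varepsilon:=\Psi(\pi c/4)$. The following hold as $k\to\infty$, with error terms depending only on $c$ and $k$.*

(a) *Let $k\le k_1<\dots<k_m\le2k$ satisfy $k_{i+1}-k_i\ge c\sqrt{k_i}$, and let $r_1,\dots,r_m\in[0,1]$. There is a single link $f$ such that*

$$|R_{k_i}(f)-r_i|\le4\varepsilon+o(1)\qquad\text{for all }i.$$

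(b) *If $k<k'\le k+c\sqrt k+1$, then every link $f$ satisfies*

$$|R_k(f)-R_{k'}(f)|\le1-\varepsilon/2+o(1).$$

Taking $r_1=1$ and $r_2=0$, we see from (b) that the error $4\varepsilon$ in (a) cannot be replaced by anything below $\varepsilon/4$. In particular, the constant $\pi/4$ is the right one.

It follows that for any number of groups and any $\delta>0$, there are a link and a degree for each group with the following property. Each degree has recall at least $1-\delta$ on its own group and at most $\delta$ on every other group. Yet all the groups have the same attribute distribution and the same optimal ranking, and degree $1$ is perfect for all of them.

## 4 Geometric Examples: Symmetric Norms

In [5] the success probability is itself a norm, and one might hope that convexity rules out such examples. It does not. Consider the norms

$$\|x\|:=\eta\|x\|_1+\sum_jc_j\max\big(\|x\|_1,\;t_j\|x\|_\infty\big),\qquad \eta,c_j,t_j>0. \tag{2}$$

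They are invariant under permutations and sign changes of the coordinates.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold.*

(a) *For every sufficiently large $k$ there are norms of the form (2), one for each dimension $d$, such that $F_d(x):=\|x\|/\|(1,\dots,1)\|$ satisfies*

$$\lim_{d\to\infty}\mathrm{Rec}_1(F_d)=1,\qquad\lim_{d\to\infty}\mathrm{Rec}_k(F_d)\le e^{-ck}.$$

*For $k=3$, the same holds with $0.084$ in place of $e^{-ck}$.*

(b) *For all $d,k\ge1$ and every $F$ whose linear fit is nonconstant,*

$$\mathrm{Rec}_k(F)\ge C^{-k}-\big(1-\mathrm{Rec}_1(F)\big).$$

Thus exponential decay is the worst that can happen to a group that linear regression ranks correctly. Already at degree $3$, more than 91% of the best half can be rejected.

## 5 Polynomial Regression without Interaction Terms

The experiments of [5] use sums of univariate polynomials of the attributes. Theorems 1(a), 2 and 3(a) remain true for this method if the average grade is supplied as one more attribute (see the remark after Lemma 5). On the raw uniform attributes we do not obtain exponential decay. However, the method can still lose to a coin.

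**Theorem 4.** *For every $\delta>0$, every sufficiently large $k$ and every $d\ge1$, there is a strictly increasing $f:[0,1]\to[0,1]$ with the following property. For $F(x)=f(x_1)$, linear regression has recall $1$, while degree-$k$ regression, with or without interaction terms, has recall at most*

$$1-\frac1{\sqrt2}+\delta.$$

## 6 Conclusion

The 50% recall found in [5] is the floor for linear regression when attributes are independent and success is monotone. Polynomial regression with interaction terms has no floor independent of the degree, and we have found its exact exponential rate for groups ranked by the average of many grades. A degree that serves one group well can reverse the ranking of another group with the same geometry. We leave open the case of non-integer $p$, the optimal exponent for norms, and whether the constant in Theorem 4 is optimal.

## A Proof of Theorem 1

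We use two elementary facts. First, if $(S_n,T_n)\to(S,T)$ in law and none of these variables has atoms, then the agreements converge. Indeed, the distribution functions converge uniformly, so the pairs of quantile ranks converge in law. Second, for every event $E$ of probability $1/2$ and every real $t$,

$$\Pr[\mathrm{Top}(S)\,\triangle\,E]\le2\Pr[\{S>t\}\,\triangle\,E]. \tag{3}$$

This holds because $\mathrm{Top}(S)$ and $\{S>t\}$ are nested, and so differ by probability $|\Pr[S>t]-1/2|$.

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $\gamma$. Let $\Pi_k$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree at most $k$. We recall the following classical facts [8, 9, 13].

* We have $h_n'=\sqrt n\,h_{n-1}$ and $zh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$. Hence $(\varphi h_{n-1})'=-\sqrt n\,\varphi h_n$. Cramér's inequality gives $|h_n(z)|\le2e^{z^2/4}$.
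* The zeros $z_1<\dots<z_N$ of $h_N$ are symmetric and lie in $(-2\sqrt N,2\sqrt N)$. There are weights $w_i>0$ with $\mathbb EP(Z)=\sum_iw_iP(z_i)$ whenever $\deg P\le2N-1$.
* For every real $t$, the polynomial $h_N-th_{N-1}$ has $N$ simple real zeros, which interlace with those of $h_{N-1}$. They are the nodes of a quadrature rule for $\gamma$ with positive weights, exact up to degree $2N-2$. We call it a *shifted rule*.
* The empirical law of the $z_i/\sqrt N$ converges to the semicircle law $\sigma$, with density $\sqrt{4-s^2}/(2\pi)$. For $|t|\le2$, we have $\int\log|t-s|\,d\sigma(s)=t^2/4-1/2$.

We first pass from the cube to Gaussian space. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $G_{j,d}:=d^{-1/2}\sum_iL_j(x_i)$. Then $Z_{p,d}=\sum_{j=1}^p\beta_jG_{j,d}$, where $\sum\beta_j^2=1$ and $\beta_1>0$. Let $G_1,G_2,\dots$ be independent standard Gaussians, and realize $Z$ as $\sum_j\beta_jG_j$. Let $\Pi_k^*$ be the orthogonal projection onto the span of the monomials $\prod_jG_j^{\alpha_j}$ with $\sum_jj\alpha_j\le k$.

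**Lemma 5.** *Let $f$ be strictly increasing with at most linear growth. Let $F_d$ be permutation-invariant, and suppose that $\|F_d-f(Z_{p,d})\|_2\to0$ after an increasing affine rescaling of each $F_d$. Then, for $k\geq1$,*

$$\mathrm{Rec}_k(F_d)\to\mathrm{Agr}\big(Z,\Pi_k^*f(Z)\big).$$

*Moreover, if $g\in L^2(\gamma)$ and $\deg\Pi_kg\le k/p$, then $\Pi_k^*g(Z)=(\Pi_kg)(Z)$.*

*Proof.* The rescaling does not affect the recall. The fit is unique, hence symmetric. Symmetric polynomials of degree at most $k$ are spanned by products of power sums of total degree at most $k$. They are therefore spanned by the monomials $\prod_jG_{j,d}^{\alpha_j}$ with $\sum_jj\alpha_j\le k$.

The number of these monomials does not depend on $d$, and each of their moments is bounded in $d$. Also, $f$ is continuous almost everywhere. By the central limit theorem, the Gram matrix of the monomials and their inner products with $F_d$ converge to their Gaussian counterparts. The limiting Gram matrix is invertible, so the coefficients of the fit converge. Thus $F_d$ and its fit converge jointly in law to $(f(Z),\Pi_k^*f(Z))$. The second variable is a nonconstant polynomial in the $G_j$, because $\mathbb E[f(Z)G_1]=\beta_1\mathbb E[Zf(Z)]>0$. This proves the first claim.

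For the second, $h_n(Z)$ with $n>k$ is orthogonal to all polynomials of ordinary degree at most $k$ in the $G_j$. Hence $\Pi_k^*g(Z)=\Pi_k^*(\Pi_kg)(Z)$. The degree assumption places $(\Pi_kg)(Z)$ in the range of $\Pi_k^*$. □

*Remark.* For $p=1$, the proof shows that the fit is within $o(1)$ of $(\Pi_kf)(Z_{1,d})$ in $L^2$. The same is then true of the fit in any subspace of the degree-$k$ polynomials that contains $1,Z_{1,d},\dots,Z_{1,d}^k$. This justifies the first claim of Section 5.

Next, we show that a polynomial is the fit of a nondecreasing function as soon as its derivative is nonnegative at the nodes.

**Lemma 6.** *Let $Q,U$ be polynomials with $\deg Q\le n$ and $\deg U\le2N-n$. Suppose that $\Pi_{n-1}U=Q'$, and that $U\ge0$ at the zeros $z_i$ of $h_N$. Then $Q=\Pi_ng$ for a nondecreasing step function $g$ whose jumps are $w_iU(z_i)/\varphi(z_i)$ at the points $z_i$.*

*Proof.* Define $g$ by these jumps and by $\mathbb Eg=\mathbb EQ$. For $1\le j\le n$, integration by parts and quadrature give

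$$\sqrt j\,\mathbb E[gh_j]=\sum_iw_iU(z_i)h_{j-1}(z_i)=\mathbb E[Uh_{j-1}]=\mathbb E[Q'h_{j-1}]=\sqrt j\,\mathbb E[Qh_j].\qquad\square$$

If $g$ is a nonconstant nondecreasing step function, then $g-\eta\Psi$, rescaled into $[0,1]$, is a link for every $\eta>0$. As $\eta\to0$, its limiting recall at each degree $k$ tends to $\mathrm{Agr}(Z,\Pi_k^*g(Z))$. So it suffices to construct step functions.

To turn counts of nodes into probabilities, we use Prüfer coordinates. Write $h_{N-1}=r\cos\theta$ and $h_N=r\sin\theta$, with $r>0$ and $\theta$ continuous in $z$.

**Lemma 7.** *We have $\theta'>0$, $|\theta'(z)-\sqrt N|\le|z|/2$, and $r(z)\ge r(0)=\Omega(N^{-1/4})$. If $\alpha$ is uniform in $(-\pi/2,\pi/2)$, then the nodes of the shifted rule with $t=\tan\alpha$ satisfy*

$$\mathbb E_\alpha\sum_{\text{nodes }z}\chi(z)=\frac1\pi\int\chi(z)\theta'(z)\,dz$$

*for every bounded measurable $\chi$ of compact support.*

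*Proof.* We have $h_N'=\sqrt Nh_{N-1}$ and $h_{N-1}'=zh_{N-1}-\sqrt Nh_N$. These give

$$\theta'=\sqrt N-\tfrac z2\sin2\theta,\qquad(\log r)'=z\cos^2\theta.$$

The bound on $r(0)$ follows from $h_{2j}(0)^2=4^{-j}\binom{2j}{j}$. The Christoffel–Darboux formula gives $r^2\theta'=N^{-1/2}\sum_{j<N}h_j^2>0$. The nodes are the solutions of $\theta\equiv\alpha\pmod\pi$, so the last claim is a change of variables. □

**Lemma 8.** *There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most $n\geq1$ on $[0,1]^d$ with $\mathbb EP\ge0$ satisfies $\Pr[P>0]\ge C^{-n}$.*

*Proof.* For the uniform law on any convex body, $\|P\|_2\le C_0^n\|P\|_1$ with $C_0$ absolute [14]. By Cauchy–Schwarz, $\|P\|_1/2\le\mathbb EP_+\le\|P\|_2\Pr[P>0]^{1/2}$. □

We can now prove the theorem. Define $t_0$ by $\sigma([-t_0,t_0])=1/2$. With $t_0=2\sin\psi$, this reads $2\psi+\sin2\psi=\pi/2$. Hence $\pi/2-2\psi=D$, and

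$$t_0^2/2=1-\cos2\psi=\kappa.$$

**The examples.** Fix $t>0$ with $\sigma([-t,t])<1/(2p)$, and let $L:=t\sqrt k$. Let $z_i$ be the zeros of $h_k$. Define $Q$ by $Q(0)=0$ and

$$Q'(z)=(z^2-L^2)\prod_{|z_i|\le L}(z-z_i)^2.$$

For large $k$, we have $\deg Q\le k/p$. Moreover, $Q'\ge0$ at every $z_i$. Lemma 6, with $n=N=k$ and $U=Q'$, gives a nondecreasing step function $g$ with $\Pi_kg=Q$. By Lemma 5, $\Pi_k^*g(Z)=Q(Z)$.

The polynomial $Q$ is odd, so its median is $0$. It is strictly decreasing on $[-L,L]$. Therefore

$$\mathrm{Agr}(Z,Q(Z))\le2\Psi(L)\le e^{-t^2k/2}.$$

For (a), let $t\uparrow t_0$. For (b), take $t=\pi/(4p)$, which is allowed since $\sigma([-t,t])<2t/\pi$.

**The lower bound in (a).** Let $f$ be any link and let $Q:=\Pi_kf$. Let $q$ and $f_o$ be the odd parts of $Q$ and $f$. Then $q=\Pi_kf_o\ne0$. Put $B:=\{z:zq(z)\ge0\}$.

For almost every positive $z\in B$ we have $Q(z)>Q(-z)$. So either $z$ is admitted or $-z$ is rejected. It follows that $R_k(f)\ge\gamma(B)/2$.

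We claim that every shifted rule with $N=k+1$ has at least $k/2$ nodes in $B$. Otherwise, let $s$ be the monic polynomial whose zeros are the nodes in $B$. Then $zs^2$ has degree at most $k$, so

$$\mathbb E[Zs(Z)^2q(Z)]=\mathbb E[Zs(Z)^2f_o(Z)]\ge0.$$

The rule computes the left side exactly. But nodes in $B$ contribute zero, and all other nodes contribute negative terms. This contradiction proves the claim.

Fix $t>t_0$ and let $L:=t\sqrt k$. By interlacing, for large $k$ every shifted rule has fewer than $k/2$ nodes outside $[-L,L]$. So it has a node in $B\cap[-L,L]$. By Lemma 7, this set has length at least $\pi/(\sqrt N+L/2)$. Hence, uniformly in $f$,

$$R_k(f)\ge\frac{\pi\varphi(L)}{2\sqrt N+L}=e^{-(t^2/2+o(1))k}.$$

Now let $t\downarrow t_0$.

**The lower bound in (b).** Let $k\ge p$. Let $Q$ be the fit of $F=f(Z_{p,d})$, and let $\mu$ be its median. Then $\mathbb E[(Q-\mu)Z_{p,d}]=\mathbb E[FZ_{p,d}]>0$. By Lemma 8, the variables $Q-\mu$ and $Z_{p,d}$ have the same sign with probability at least $C^{-2k}$. Finally, $\mathrm{Top}(F)$ and $\{Z_{p,d}>0\}$ differ by probability $o(1)$ as $d\to\infty$. □

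## B Proof of Theorem 2

**Part (a).** Fix $0<L<\pi c/4$ and a small $\delta>0$. We first build a polynomial whose truncations select the desired sets, and then realize it by Lemma 6. Constants may depend on $c,L,\delta$, except those in $O(\delta)$, which depend only on $L$.

Choose $b_i\in[0,\infty]$ with $\Pr[|Z|>b_i]=r_i$. The set $T_i:=(-b_i,0)\cup(b_i,\infty)$ has measure $1/2$, and admitting it gives recall $r_i$. On $[-L,L]$, it coincides almost everywhere with the set where the cubic

$$u_i(z):=z\big(z^2-\min(b_i,L)^2\big)$$

is positive.

Let $W_1:=u_1$. For $i\ge2$, let $N_i:=k_{i-1}+\lfloor c\sqrt{k_{i-1}}/2\rfloor$. Let $A_i$ be the monic polynomial whose zeros are the zeros of $h_{N_i}$ in $[-L,L]$. By Lemma 7,

$$\deg A_i=\frac{2L}\pi\sqrt{k_{i-1}}+O(1).$$

Define $W_i:=\pm u_iA_ih_{N_i}$, with the sign chosen so that $\pm A_ih_{N_i}\ge0$ on $[-L,L]$. By the three-term recurrence, $W_i$ involves only the $h_j$ with $|j-N_i|\le\deg A_i+3$. Since $2L/\pi<c/2$, these indices lie in $(k_{i-1},k_i]$ for large $k$.

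There is a constant $K>0$ such that, for large $k$ and each $i$,

$$e^{-K\sqrt k}\le|W_i|\le e^{K\sqrt k}\quad\text{on }[-L,L], \tag{4}$$

where the lower bound may fail on a set of length $O(\delta)$. The upper bound follows from Cramér's inequality. For the lower bound, we use Pólya's inequality: a monic polynomial of degree $n$ has absolute value at least $\delta^n$ outside a set of length $4\delta$. We apply it to $u_iA_i$. Also, Lemma 7 gives $|h_{N_i}|=r|\sin\theta|\ge\delta r(0)$ outside a subset of $[-L,L]$ of length $O(\delta)$.

Let $M:=e^{3K\sqrt k}$, and let $\ell$ be the odd number in $\{k-1,k\}$. Put

$$P_0(z):=(z/L)^\ell,\qquad S:=\sum_{i=1}^mM^iW_i,\qquad Q:=P_0+S.$$

Then $\Pi_{k_i}Q=P_0+\sum_{j\le i}M^jW_j$. On $[-L,L]$ we have $|P_0|\le1$. So by (4) the last term determines the sign there, outside a set of length $O(\delta)$. Thus $\{\Pi_{k_i}Q>0\}$ differs from $T_i$ by measure at most $2\Psi(L)+O(\delta)$. By (3),

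$$\big|\mathrm{Agr}(Z,\Pi_{k_i}Q(Z))-r_i\big|\le4\Psi(L)+O(\delta). \tag{5}$$

It remains to realize $Q$. Take $N:=4k$. Since $m=O(\sqrt k)$, Cramér's inequality gives $|S|\le e^{O(k)}$ on $[-4\sqrt k,4\sqrt k]$. Markov's inequality for the derivative of a polynomial gives the same bound for $S'$.

Call a zero of $h_N$ *inner* if it lies in $[-\sqrt k/2,\sqrt k/2]$. By Lemma 7, the zeros of $h_N$ are at least $\pi/(4\sqrt k)$ apart. So the number $n$ of inner zeros is at most $1+4k/\pi$. Let $A$ be the polynomial of degree less than $n$ that equals $-S'/h_{N-1}$ at the inner zeros. These values are at most $e^{O(k)}$ in absolute value, because $|h_{N-1}|=r\ge r(0)$ there. On $[-4\sqrt k,4\sqrt k]$, the $j$-th Lagrange basis polynomial is bounded by

$$\frac{(8\sqrt k)^{n-1}}{(\pi/(4\sqrt k))^{n-1}(j-1)!\,(n-j)!}\le\frac{(64k/\pi)^{n-1}}{(n-1)!}\le e^{64k/\pi}.$$

Hence $|S'+Ah_{N-1}|\le e^{O(k)}$ on that interval.

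Let $U:=P_0'+S'+Ah_{N-1}$. At the inner zeros, $U=P_0'\ge0$. At the other zeros, $P_0'\ge e^{(1/2-o(1))k\log k}$, so $U>0$ for large $k$. Since $\deg A<2k$, we have $\deg U\le6k$ and $\Pi_{2k-1}U=Q'$. Lemma 6 gives a nondecreasing step function $g$ with $\Pi_{2k}g=Q$. The claim follows from (5), by taking $L$ close to $\pi c/4$, then $\delta$ small, then $k$ large.

**Part (b).** Let $\Delta:=|R_k(f)-R_{k'}(f)|$. Let $W$ be the better of the two fits $\Pi_kf,\Pi_{k'}f$ minus the worse one. Let $\mu$ be the corresponding difference of medians.

On a set $E$ of measure at least $\Delta$, the better fit decides correctly and the worse one does not. Almost everywhere on $E$, the function $W-\mu$ has the sign of $z$. So the odd part $v$ of $W$ has the sign of $z$ almost everywhere on $E\cap(-E)$. With $B:=\{z:zv(z)>0\}$, we get

$$2\Delta-1\le\gamma(B). \tag{6}$$

We may assume that $v\ne0$. It has degree at most $k'$ and is orthogonal to all polynomials of degree at most $k$.

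Take a shifted rule with $N:=\lceil(k+k')/2\rceil+1$, none of whose nodes is a zero of $zv$. This excludes only finitely many rules. Along the nodes, $v$ changes sign at least $k+1$ times. Otherwise some polynomial of degree at most $k$ would have the same signs at the nodes, and quadrature would contradict orthogonality. So at most $(k'-k)/2$ pairs of consecutive nodes have the same sign of $v$.

Let $\chi:=\operatorname{sign}(zv)$. It repeats its value on at most $(k'-k)/2+1$ pairs of consecutive nodes. Hence its sum over the nodes in any interval is at most $(k'-k)/2+2$. Averaging by Lemma 7, we obtain for all $s>0$

$$\int_{-s}^s\chi(z)\,dz\le\min\left(2s,\frac{\pi c}2\right)+O\left(\frac{1+s^2}{\sqrt k}\right).$$

The minimum is the length of $[-s,s]\cap[-\pi c/4,\pi c/4]$. Multiply by $s\varphi(s)$ and integrate over $s>0$, using $\varphi(z)=\int_{|z|}^\infty s\varphi(s)\,ds$. This gives

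$$2\gamma(B)-1\le1-2\varepsilon+O(k^{-1/2}).$$

Together with (6), this proves the claim. □

## C Proof of Theorem 3

We first construct a convex example in one Gaussian variable.

**Lemma 9.** *There is $a>0$ such that, for all large $k$, there is a finite sum $f(z)=\sum_jc_j(z-y_j)_+$ with $c_j,y_j>0$ for which $\Pi_kf$ is strictly decreasing on $[-a\sqrt{k-1},a\sqrt{k-1}]$.*

*Proof.* Let $N:=k-1$, and call the zeros of $h_N$ nodes. Let $a\in(0,1/2)$ be small. Let $I$ be the set of nodes in $[-\sqrt N,a\sqrt N]$, and let $n:=|I|$. Let $J$ consist of the next $n+2$ nodes to the right. These exist for large $N$, since $\sigma([-1,a])<\sigma([a,2])$ for small $a$. Let $y$ be the last node to the left of $I$. Define

$$H(z):=\pm(z-a\sqrt N)\prod_{z_i\in I}(z-z_i)^2\prod_{z_i\notin I\cup J}(z-z_i).$$

The degree is $N-1$. Choose the sign so that $H>0$ on $J$. Then $H$ vanishes at all other nodes, and $H\le0$ on $[y,a\sqrt N]$.

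By Lemma 6, there is a step function $g$ with positive jumps exactly at $J$ such that $P:=\Pi_Ng$ satisfies $P'=H$. Adding a constant, we arrange that $g=0$ to the left of $J$. Let $f(z):=\int_{-\infty}^zg$. It has the required form, and integration by parts gives $(\Pi_kf)'=\Pi_{k-1}g=P$. We must show that $P<0$ on $[-a\sqrt N,a\sqrt N]$.

*Locating a zero of $P$.* The nonzero function $g-P$ is orthogonal to all polynomials of degree at most $N$. So it changes sign at least $N+1$ times. Cut the real line at $a\sqrt N$ and at the $N-n$ nodes outside $I$. On each of the resulting $N-n+2$ intervals, $g-P$ is strictly monotone. After filling in the $n+2$ jumps, its graph consists of $N+4$ arcs, each meeting the horizontal axis at most once. Thus at most three arcs miss the axis.

Consequently, $P$ has a zero $y^*$ in one of the four intervals between consecutive nodes immediately to the left of $y$. Both $y/\sqrt N$ and $y^*/\sqrt N$ tend to $-1$. For $|z|\le a\sqrt N$,

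$$P(z)=\int_{y^*}^zH\le\int_{y^*}^y|H|-\int_{-2a\sqrt N}^{-a\sqrt N}|H|. \tag{7}$$

*Comparing the two integrals.* Let $\widetilde H$ be the monic multiple of $t\mapsto H(t\sqrt N)$. The empirical law of its zeros converges to

$$\nu_a:=\sigma+\sigma|_{[-1,a]}-\sigma|_{[a,b]},$$

where $b$ is defined by $\sigma([a,b])=\sigma([-1,a])$. The potential $V_a(t):=\int\log|t-s|\,d\nu_a(s)$ is jointly continuous in $(a,t)$. At $a=0$ we have $b=1$, and

$$V_0(-1)-V_0(0)=\frac14-\int_0^1\log\frac{1+s}{1-s}\,d\sigma(s)\le\frac14-\frac{\sqrt3}{2\pi}\cdot2\log2<0.$$

So we may fix $a$ with $V_a(-1)<v:=\min_{[-2a,-a]}V_a$.

By upper semicontinuity of the logarithm, $|\widetilde H|\le e^{N(V_a(-1)+o(1))}$ uniformly on $[y^*/\sqrt N,y/\sqrt N]$. On the other hand, $s\mapsto\int_{-2a}^{-a}\log|t-s|\,dt$ is continuous. So Jensen's inequality gives

$$\frac1a\int_{-2a}^{-a}|\widetilde H|\ge\exp\left(\frac1a\int_{-2a}^{-a}\log|\widetilde H|\right)\ge e^{N(v-o(1))}.$$

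Hence the right side of (7) is negative for large $N$. □

**Part (a).** Take $f$ from Lemma 9. Apply (3) with the threshold $(\Pi_kf)(0)$ and the event $\{Z<0\}$. For large $k$, this gives

$$\mathrm{Agr}(Z,\Pi_kf(Z))\le4\Psi(a\sqrt{k-1})<e^{-a^2k/4}.$$

For $k=3$, take instead $f(z)=(z-s)_+$. Its Hermite coefficients of orders $1,2,3$ are $\Psi(s)$, $\varphi(s)/\sqrt2$ and $s\varphi(s)/\sqrt6$. The last one dominates as $s\to\infty$. So the agreement tends to

$$\mathrm{Agr}(Z,Z^3-3Z)=2\Psi(\sqrt3)<0.084.$$

Fix a large $s$. In both cases, the strict inequality persists for $f_\eta(z):=f(z)+\eta z$ with $\eta>0$ small.

Now use the norm (2) with $t_j:=d/2+y_j\sqrt{d/12}$. If $\|x\|_\infty$ is replaced by $1$, the expression (2) becomes

$$\text{constant}+\sqrt{d/12}\;f_\eta(Z_{1,d}).$$

Since $\mathbb E(1-\|x\|_\infty)^2=O(d^{-2})$, this replacement changes it by only $O(1)$ in $L^2$ as $d\to\infty$. Lemma 5, at degrees $1$ and $k$, gives both limits.

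**Part (b).** Let $\lambda$ be the linear fit minus its mean. By the symmetry of the cube, its median is $0$. Let $Q$ be the degree-$k$ fit, and let $\mu$ be its median. Then

$$\mathbb E[(Q-\mu)\lambda]=\mathbb E[F\lambda]=\mathbb E\lambda^2>0.$$

Lemma 8 gives $\mathrm{Agr}(\lambda,Q)\ge C^{-(k+1)}\geq C^{-2k}$. The events $\mathrm{Top}(\lambda)$ and $\mathrm{Top}(F)$ differ by probability $1-\mathrm{Rec}_1(F)$, which proves the claim. □

## D Proof of Theorem 4

Let $y:=2x_1-1$, which is uniform on $[-1,1]$. The other attributes are independent of $y$. So both methods fit a function of $y$ by its projection onto the polynomials of degree at most $k$ in $y$.

Let $y_1,\dots,y_k$ and $w_1,\dots,w_k>0$ be the nodes and weights of the Gauss rule for the measure $(1-y^2)\,dy$. The rule is exact up to degree $2k-1$. Its nodes are symmetric, and their empirical law converges to the arcsine law [8]. Fix $0<b<1/\sqrt2$. The fraction of nodes in $[-b,b]$ tends to $\frac2\pi\arcsin b<\frac12$. Hence, for large $k$, the odd polynomial $Q$ defined by

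$$Q'(y)=(y^2-b^2)\prod_{|y_i|\le b}(y-y_i)^2$$

has degree at most $k$.

Let $g$ be the step function of mean zero with jump $w_iQ'(y_i)/(1-y_i^2)\ge0$ at each $y_i$. The Legendre polynomials $P_n$ satisfy $((1-y^2)P_n')'=-n(n+1)P_n$. So for $1\le n\le k$,

$$n(n+1)\int_{-1}^1gP_n=\sum_iw_iQ'(y_i)P_n'(y_i)=\int_{-1}^1(1-y^2)Q'P_n'=n(n+1)\int_{-1}^1QP_n.$$

Thus the fit of $g$ is $Q$. Since $Q$ is odd and strictly decreasing on $[-b,b]$, we have $\mathrm{Agr}(y,Q(y))\le1-b$. Take $b$ close to $1/\sqrt2$, and let $f$ be $g+\eta y$ rescaled into $[0,1]$, with $\eta>0$ small. Its linear fit is increasing in $x_1$ and so has recall $1$. Its degree-$k$ fit has recall at most $1-1/\sqrt2+\delta$. □
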